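# Equilibrium payoffs under bounded correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated equilibrium has rank at most $k$ if it is a mixture of $k$ product distributions. As $k$ grows, the corresponding payoff sets increase from the Nash equilibrium payoffs to the correlated equilibrium payoffs. We characterize the sequences of sets that arise in this way in bimatrix games. Every nonempty compact semi-algebraic subset of $\mathbb R^2$ occurs already for $k=2$. The sets of different ranks are linked by exactly two conditions: a mixing condition, and an extrapolation condition relating rank $k$ to rank $2k$. We also show, for any number of players, that only the mixing condition survives approximation.

## 1 Introduction

In a bimatrix game, the Nash equilibrium payoffs form a nonempty finite union of rectangles, and the correlated equilibrium payoffs form a polytope containing them. Lehrer, Solan and Viossat (2011) proved that every such pair of sets occurs. We ask what can lie between the two.

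Suppose that a payoff-irrelevant state with at most $k$ values is drawn, and that the players receive private signals which are independent conditionally on this state. The equilibrium outcomes obtainable in this way are the correlated equilibria that are mixtures of $k$ product distributions. Let $CEP_k(G)$ be the set of their payoffs. For $k=1$ we get the rectangles, and for large $k$ the polytope.

We determine all possible sequences $(CEP_k(G))_{k\ge1}$ (theorem 7). Apart from conditions on the individual sets and eventual constancy, there are two restrictions. The first is expected: payoffs obtained with $j$ and $k$ states can be mixed using $j+k$ states. The second says that with $2k$ states, short chords of $CEP_k(G)$ can be prolonged *beyond* their endpoints.

It follows that $CEP_2(G)$ can be any nonempty compact semi-algebraic set, for instance an annulus. On the other hand, whenever the convex hull of $CEP_k(G)$ is not a polytope, $2k$ states yield payoffs outside this convex hull. The number $2k$ cannot be replaced by $2k-1$.

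The closest earlier results are the theorem of Lehrer, Solan and Viossat, which describes the first and last terms of our sequence, and a theorem of Vigeral: for $n\geq3$, every nonempty compact semi-algebraic subset of $\mathbb R^n$ is the set of Nash equilibrium payoffs of an $n$-player game. See also Levy (2016) and Vigeral and Viossat (2016). Our result shows that one hidden bit makes two players equally universal.

The rank itself is not a new notion. Zhang (2012) uses it to measure the shared randomness needed to generate a correlated equilibrium. The computation of "sparse" equilibria, which mix few product distributions, is studied by Foster, Golowich and Kakade (2023) and by Anagnostides, Kalavasis and Sandholm (2024). Rudov, Sandomirskiy and Yariv (2026) study when unrestricted correlation improves on a given Nash equilibrium. To our knowledge, the possible shapes of the intermediate payoff sets have not been considered.

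*Notations and definitions.* Let $G$ be a bimatrix game with rows $I$, columns $J$ and payoff functions $u_1,u_2$. A probability distribution $\mu$ on $I\times J$ is a correlated equilibrium (Aumann, 1974) if
$$\sum_j\mu_{ij}[u_1(i,j)-u_1(i',j)]\ge0,\qquad \sum_i\mu_{ij}[u_2(i,j)-u_2(i,j')]\ge0, \tag{1}$$
for all $i,i'$ and all $j,j'$, respectively. We write $NEP(G)$ and $CEP(G)$ for the sets of Nash and correlated equilibrium payoffs. A rectangle is a product of two compact intervals, possibly reduced to points. Norms are Euclidean.

The *rank* of a nonnegative matrix always means its nonnegative rank: the least number of nonnegative rank-one matrices of which it is the sum. Thus $CEP_k(G)$ is the set of payoffs of correlated equilibria of rank at most $k$. Passing to a submatrix cannot increase the rank. The rank of a block diagonal matrix is the sum of the ranks of its blocks, since each nonnegative rank-one summand is supported in a single block.

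We use three standard facts on semi-algebraic sets (Bochnak, Coste and Roy, 1998).

- **(S1)** A set defined from semi-algebraic sets by a first-order formula is semi-algebraic. A semi-algebraic set has finitely many connected components, all semi-algebraic.
- **(S2)** A closed semi-algebraic set is a finite union of sets, each defined by finitely many weak polynomial inequalities.
- **(S3)** A semi-algebraic function on $(0,\delta)$ is $C^2$ on some $(0,\delta')$. Either it vanishes near $0$, or it is equivalent at $0$ to $\kappa x^\rho$ for some $\kappa\ne0$ and some rational $\rho$.

## 2 Main results

Consider the following conditions on a sequence $(E_k)_{k\ge1}$ of subsets of $\mathbb R^2$.

**(A)** $E_1$ is a nonempty finite union of rectangles, every $E_k$ is compact and semi-algebraic, and the sequence is eventually constant.

**(B)** *Mixing.* If $a\in E_j$ and $b\in E_k$, then $[a,b]\subset E_{j+k}$.

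**(C)** *Extrapolation.* For every $k$, every $a\in E_k$ and every $T>1$, there is $\delta>0$ such that
$$a+\lambda(b-a)\in E_{2k}\quad\text{whenever } b\in E_k,\ \|b-a\|<\delta,\ 1\le\lambda\le T .$$

If $E_1$ is nonempty, (B) implies that the sequence is nondecreasing.

**Proposition 1.** *For every bimatrix game $G$, the sequence $(CEP_k(G))$ satisfies (A), (B) and (C).*

**Proof.** A distribution has rank at most $k$ if and only if it equals $XY$, where $X$ is a nonnegative $I\times k$ matrix of total mass one and $Y$ is a $k\times J$ stochastic matrix. The pairs $(X,Y)$ for which $XY$ satisfies (1) form a compact semi-algebraic set. Hence $CEP_k(G)$ is compact and semi-algebraic. It equals $CEP(G)$ for $k\ge|I|$. Moreover $CEP_1(G)=NEP(G)$ is a nonempty finite union of rectangles (Lehrer, Solan and Viossat, 2011). This proves (A). Condition (B) holds because mixtures of correlated equilibria are correlated equilibria and the rank is subadditive.

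Suppose that (C) fails for some $k$, $a$ and $T$. There are then $b_m\to a$ in $CEP_k(G)$ and $\lambda_m\in[1,T]$ with $a+\lambda_m(b_m-a)\notin CEP_{2k}(G)$. Let $\mu_m=X_mY_m$ be a correlated equilibrium with payoff $b_m$, factored as above. Along a subsequence, $(X_m,Y_m)\to(X,Y)$, and $\mu=XY$ is a correlated equilibrium with payoff $a$. Put $\rho_m=\sqrt{1-1/\lambda_m}$ and
$$\nu_m=\mu+\lambda_m(\mu_m-\mu)=\lambda_m(\mu_m-\rho_m^2\mu).$$

The numbers $\rho_m$ are bounded away from $1$. So if $p_m\ge0$ and $p_m\to p$, then $p_m\ge\rho_mp\geq\rho_m^2p$ for large $m$. Applied to the left-hand sides of (1), this shows that $\nu_m$ satisfies (1) for large $m$. Applied to the entries of $X_m$ and $Y_m$, it shows that all factors in
$$\mu_m-\rho_m^2\mu=(X_m-\rho_mX)\,Y_m+\rho_mX\,(Y_m-\rho_mY)$$
are nonnegative for large $m$. Since $\nu_m$ has total mass one, it is a correlated equilibrium of rank at most $2k$. Its payoff is $a+\lambda_m(b_m-a)$, a contradiction. ∎

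For the converse, we first consider games in which the beliefs of the players are constrained. A *block* consists of:

- a bimatrix game;
- a partition of each player's strategies into *classes*, such that two strategies of a class always give that player the same payoff;
- for each class $c$, a polytope $Q_c$ of distributions on the opponent's strategies, such that $c$ is exactly the set of pure best replies to every element of $Q_c$.

A distribution on the cells of a block is *admissible* if each of its nonzero rows and columns, once normalized, belongs to the polytope of its class. A block is *compatible* with $(E_k)$ if, for every $r$, its admissible distributions of rank $r$ have their payoffs in $E_r$.

The next lemma assembles blocks into a game. It uses weakly dominating strategies to empty the off-diagonal cells, a device due to Lehrer, Solan and Viossat.

**Lemma 2.** *Let $(E_k)$ satisfy (B), with $E_1\neq\emptyset$. Given finitely many compatible blocks, there is a bimatrix game $\Gamma$, containing them along its diagonal, such that every admissible distribution is a correlated equilibrium of $\Gamma$, and $CEP_k(\Gamma)\subset E_k$ for all $k$.*

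**Proof.** Fix $z_0\in E_1$. Choose $N$ such that $-N$ is smaller than the coordinates of $z_0$ and than all payoffs in the blocks. For each class $c$, choose a finite set $\Lambda_c$ of vectors, containing $0$, such that a distribution $p$ belongs to $Q_c$ if and only if $\ell\cdot p\le0$ for all $\ell\in\Lambda_c$.

In $\Gamma$, each player has his strategies from all the blocks, called *ordinary*. He also has a *test* strategy $(c,\ell)$ for each of his classes $c$ and each $\ell\in\Lambda_c$. His payoffs are as follows.

- An ordinary strategy earns its original payoff against the ordinary strategies of its block, and $-N-1$ against everything else.
- Against an ordinary strategy $j$ of the block of $c$, the test $(c,\ell)$ earns the payoff of $c$ against $j$, plus $\varepsilon\ell_j$. It earns $-N$ against the other ordinary strategies.
- When two tests meet, the payoff vector is $z_0$.

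By compactness, we may choose $\varepsilon>0$ so small that, against every element of $Q_c$, the class $c$ earns more than any test $(c',\ell)$ with $c'\ne c$. The tests $(c,\ell)$ are not profitable against $Q_c$ either, nor are the other ordinary strategies. So admissible distributions are correlated equilibria.

Now let $\mu$ be a correlated equilibrium of $\Gamma$ of rank at most $k$, and consider an ordinary strategy of class $c$. The test $(c,0)$ earns the same against the ordinary strategies of its block, and strictly more against all other strategies. Hence $\mu$ is supported on the blocks and on the cells where two tests meet. The deviations to $(c,\ell)$ then show that the restriction of $\mu$ to each block is zero or proportional to an admissible distribution.

Thus $\mu$ is block diagonal, and the ranks $r_1,\dots,r_m$ of its nonzero parts sum to at most $k$. After normalization, these parts have payoffs in $E_{r_1},\dots,E_{r_m}$. This includes the part carried by the tests, whose payoff is $z_0$. By (B), the payoff of $\mu$ lies in $E_k$. ∎

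Our main blocks rely on a variant of the moment matrices of polynomial optimization (Lasserre, 2001). Let $S\subset\mathbb R^2$ be nonempty and compact. A *family* on $S$ is a finite set $F$ of bounded nonnegative functions on $S$, containing the constant $1$, whose linear span $V$ contains the coordinate functions $x$ and $y$. A *moment matrix* on $F$ is a nonnegative $F\times F$ matrix $M$ for which there is a linear form $L$ on $V$ with
$$L(1)=1,\qquad M(f,g)=L(fg)\quad\text{whenever } f,\ g,\ fg\in F .$$
The form $L$ is determined by $L(f)=M(1,f)$. We call $(L(x),L(y))$ the *barycenter* of $M$. Let $B_r(F)$ be the set of barycenters of the moment matrices of rank at most $r$. By restriction, $F\subset F'$ implies $B_r(F')\subset B_r(F)$.

**Lemma 3.** *Let $k\ge2$ and let $F$ be a family on $S$. There is a block such that:*

*(i) every point of $S$ is the payoff of an admissible distribution of rank at most $k$;*

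*(ii) if an admissible distribution has rank $r$, then $r\geq k$ and its payoff lies in $B_{\lfloor r/k\rfloor}(F)$.*

**Proof.** Adding one function to $F$, we may assume that $\sum_{f\in F}f$ is a constant $\sigma$. Let $e_1,\dots,e_k$ be the canonical basis of $\mathbb R^k$.

*Strategies.* The columns are the pairs $(g,t)\in F\times\{1,\dots,k\}$. For each $(f,s)\in F\times\{1,\dots,k\}$ there are two rows, a *simple* one and a *linking* one. Each row $i$ carries a probability vector $q_i\in\mathbb R^k$ and a vector of functions $w_i=(w_{i1},\dots,w_{ik})\in V^k$.

- For the simple row $(f,s)$, let $q_i=e_s$ and $w_i=fe_s$.
- For the linking row $(f,s)$, let $w_i=q_i+\eta fe_s$. The vectors $q_i$ of the linking rows are chosen pairwise distinct, with positive coordinates. The number $\eta>0$ is fixed below.

Each sum $A_t=\sum_iw_{it}$ is a positive constant. Let $Z=\sigma\sum_tA_t$. For $z\in S$, the formula
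$$\mu_z\big(i,(g,t)\big)=w_{it}(z)\,g(z)/Z$$
defines a probability distribution of rank at most $k$.

*Classes and polytopes.* Two rows are in the same class if they have the same $q_i$. Two columns are in the same class if they have the same $t$. As provisional payoffs in the cell $(i,(g,t))$, give player 1 the quadratic score $2q_{it}-\|q_i\|^2$. Give player 2 the payoff $1$ if $i$ is the simple row $(1,t)$, and $0$ otherwise.

Let $\Omega_c$ be the set of normalized nonzero rows (or columns) of class $c$ of the matrices $\mu_z$, $z\in S$. We claim that, for small $\eta$, there is $\delta>0$ such that against every element of $\Omega_c$, the class $c$ earns at least $\delta$ more than any other class.

Against a belief under which $t$ has law $p$, row $i$ earns $\|p\|^2-\|p-q_i\|^2$. For beliefs in $\Omega_c$ and $i\in c$, we have $p=q_i$ if $i$ is simple. If $i$ is linking, then $p\to q_i$ as $\eta\to0$, uniformly in $z$. This proves the claim for rows. A normalized column $(g,t)$ gives probability $1/A_t$ to the simple row $(1,t)$, and probability $0$ to the simple rows $(1,s)$ with $s\ne t$. This proves it for columns.

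Let $Q_c$ be the polytope of distributions which lie in the linear span of $\Omega_c$ and against which $c$ earns at least $\delta$ more than any other class. We obtain a block in which every $\mu_z$ is admissible.

*Admissible distributions.* Let $\mu$ be admissible, of rank $r$. Let $M_t(f,g)$ be $Z$ times its entry in the simple row $(f,t)$ and the column $(g,t)$.

Each column $(g,t)$ of $\mu$ is a linear combination of the vectors $(w_{it}(z))_i$, $z\in S$. Each simple row $(f,s)$ is a linear combination of the vectors $(\mathbf 1_{t=s}\,g(z))_{g,t}$. So $M_t$ respects, in each argument, the linear relations between elements of $F$. It therefore extends to a bilinear form on $V$, and the statement on columns gives
$$Z\mu\big(i,(g,t)\big)=M_t(w_{it},g)\quad\text{for all } i,g,t. \tag{2}$$

Let $i$ be the linking row $(f,s)$, let $t\ne s$, and let $g\in F$ be such that $fg\in F$. Consider the linear relation
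$$q_{it}\,\mu\big(i,(g,s)\big)=q_{is}\,\mu\big(i,(g,t)\big)+\eta\,\mu\big(i,(fg,t)\big).$$
It holds for every $\mu_z$. Since $i$ is alone in its class, it holds for $\mu$. Using (2) and dividing by $q_{it}$, we get
$$q_{is}M_s(1,g)+\eta M_s(f,g)=q_{is}M_t(1,g)+\eta M_t(1,fg).$$
Taking $f=1$ shows that the form $L=M_t(1,\cdot)$ does not depend on $t$. For general $f$, the relation then reads $M_s(f,g)=L(fg)$. Summing (2) over all cells gives $Z=ZL(1)$.

So $M_1,\dots,M_k$ are moment matrices with the same form $L$. By (2), the simple rows of $Z\mu$ form the block diagonal matrix with blocks $M_1,\dots,M_k$. These are nonzero, so $r\ge k$, and one of them has rank at most $\lfloor r/k\rfloor$.

*Payoffs.* By (2), $\sum_g\mu(i,(g,t))=\sigma L(w_{it})/Z$. The provisional payoff of $\mu$ is therefore $(L(h_1),L(h_2))$, for some $h_1,h_2\in V$ independent of $\mu$. Moreover, column $(g,1)$ has probability $A_1L(g)/Z$, and the simple row $(f,1)$ has probability $\sigma L(f)/Z$.

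Write $x-h_1=\sum_g\lambda_gg$ and $y-h_2=\sum_f\lambda'_ff$. Add $Z\lambda_g/A_1$ to the payoffs of player 1 in column $(g,1)$, and add $Z\lambda'_f/\sigma$ to those of player 2 in the simple row $(f,1)$. No comparison between a player's own strategies is affected, so we still have a block, with the same admissible distributions. The payoff of $\mu$ is now $(L(x),L(y))$, which proves (ii). For $\mu=\mu_z$, the form $L$ is evaluation at $z$, which proves (i). ∎

It remains to locate the barycenters. We say that a property holds *for $F$ large* if it holds for all families containing some fixed family. Finitely many such properties then hold simultaneously for $F$ large. For instance, for any two bounded functions $g,h$ on $S$,
$$g\le h\text{ on }S\quad\Longrightarrow\quad\text{for $F$ large, every moment matrix satisfies } L(g)\le L(h). \tag{3}$$
It suffices to put $g^+$, $g^-$ and $h-g$ in $F$, since $L$ is nonnegative on $F$.

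**Lemma 4.** *(i) If a polytope $P$ contains $S$, then for $F$ large, $B_r(F)\subset P$ for all $r$.*

*(ii) If $S$ is semi-algebraic, then $B_1(F)\subset S$ for $F$ large.*

**Proof.** For (i), apply (3) to the affine inequalities defining $P$.

For (ii), use (S2) to write $S=\bigcup_{l=1}^m\bigcap_j\{p_{lj}\ge0\}$, with finitely many polynomials $p_{lj}$ of degree at most $d$. Translating, we may assume that $x,y\ge0$ on $S$. Let $h_l=\sum_jp_{lj}^-$, so that $h_1\cdots h_m=0$ on $S$. Put in $F$ the monomials of degree at most $d$, the functions $p_{lj}^\pm$ and $h_l$, and the products $h_1\cdots h_l$.

Let $M$ be a moment matrix of rank one, with barycenter $z$. Then $M(f,g)M(1,1)=M(f,1)M(1,g)$, so $L(fg)=L(f)L(g)$ whenever $f,g,fg\in F$. By induction, $L(p)=p(z)$ for all polynomials of degree at most $d$, and $\prod_lL(h_l)=0$. Choose $l$ with $L(h_l)=0$. For every $j$ we have $L(p_{lj}^-)=0$, hence $p_{lj}(z)=L(p_{lj}^+)\ge0$. Thus $z\in S$. ∎

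The form $L$ need not be an expectation, and barycenters may fall outside $\operatorname{Conv}(S)$. However, a bound on the rank gives a substitute for Jensen's inequality, with an arbitrarily small loss in the exponent.

**Lemma 5.** *Let $f:S\to[0,1]$, let $1<\alpha<\gamma$ and let $K$ be a positive integer. There is $\kappa>0$ such that, for $F$ large, every moment matrix of rank at most $K$ satisfies $L(f^\alpha)\ge\kappa L(f)^\gamma$.*

**Proof.** Choose an integer $D$ so large that $d=\lfloor D/\alpha\rfloor$ satisfies $(d-K)/D\ge1/\gamma$. Let $f_0=1$ and $f_i=f^{i\alpha/D}$ for $1\le i\le D+K$. Put these functions in $F$, and let $m_i=L(f_i)$. By (3), for $F$ large,
$$1=m_0\ge m_1\ge\dots\ge m_{D+K}\ge0,\qquad 0\le L(f)\le m_d,\qquad m_D=L(f^\alpha).$$

Write $M$ as a sum of at most $K$ nonnegative rank-one matrices, and fix $i$ with $K\le i\le D$. The $K+1$ entries $M(f_j,f_{i-j})$, $0\le j\le K$, all equal $m_i$. Each receives at least $m_i/K$ from some summand. So there are $j<j'$ for which the same summand $R$ does so. With $e=j'-j\in\{1,\dots,K\}$, we obtain
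$$m_{i-e}\,m_{i+e}\ge R(f_j,f_{i-j'})R(f_{j'},f_{i-j})=R(f_j,f_{i-j})R(f_{j'},f_{i-j'})\ge m_i^2/K^2. \tag{4}$$

Take $\tau\in(0,1]$ with $m_D\le\tau^D$, and put
$$v_i=m_i\,\tau^{-i}\,(2K)^{i^2},\qquad 0\le i\le D+K .$$
By (4), for each $i\in[K,D]$ there is $e$ with $v_{i-e}v_{i+e}\ge4v_i^2$. The maximum of $v$ is at least $v_0=1$, so it cannot be attained in $[K,D]$. Let $A=(2K)^{(D+K)^2}$. For $i<K$ we have $v_i\le A\tau^{-K}$. The same bound holds for $i>D$, because then $m_i\le\tau^D$. It therefore holds for all $i$, and in particular $m_d\le A\tau^{d-K}$.

Taking the infimum over $\tau$ gives $L(f)\le A\,m_D^{(d-K)/D}\le A\,m_D^{1/\gamma}$. So $\kappa=A^{-\gamma}$ works. ∎

Condition (C) leaves enough room to absorb this loss in the exponent.

**Lemma 6.** *Let $S$ be nonempty, compact and semi-algebraic, and let $W$ be a closed semi-algebraic set containing $\operatorname{Conv}(S)$. Assume that for all $a\in S$ and $T>1$, every $b\in S$ close enough to $a$ satisfies $a+\lambda(b-a)\in W$ for all $\lambda\in[1,T]$. Then, for each $K$, we have $B_K(F)\subset W$ for $F$ large.*

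**Proof.** The set $C=\operatorname{Conv}(S)$ is compact and semi-algebraic. If its interior is empty, it is a polytope and lemma 4(i) applies. Assume that its interior is nonempty.

By lemma 4(i), $B_K(F)$ lies in a fixed compact set for $F$ large. So it suffices to show that each $a\in\mathbb R^2$ has a neighborhood $O$ such that $B_K(F)\cap O\subset W$ for $F$ large. This is clear if $a$ is interior to $C$. If $a\notin C$, apply lemma 4(i) to a polytope containing $C$ but not $a$.

Let $a$ be a boundary point of $C$. Choose affine coordinates $(x,y)$ such that $a=(0,0)$, the point $(0,1)$ is interior to $C$, and $|x|\le1$ on $C$. Barycenters are still given by $(L(x),L(y))$. Near $a$, the set $C$ coincides with $\{y\ge\varphi(x)\}$, where $\varphi$ is convex and semi-algebraic and $\varphi(0)=0$.

We treat the barycenters in the half-plane $x\ge0$; the other half-plane is symmetric. Replacing $y$ by $y-\varphi'_+(0)x$, we may assume that the right derivative $\varphi'_+(0)$ is zero. Then $y\ge0$ on $C$, so $L(y)\ge0$ for $F$ large. If $\varphi$ vanishes on a right neighborhood of $0$, all points near $a$ with $x,y\ge0$ lie in $C$, and we are done.

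Otherwise, by (S3), $\varphi(x)\sim\kappa_0x^\alpha$ as $x\downarrow0$, with $\kappa_0>0$ and $\alpha>1$. Applying (S3) to $\varphi''$ shows that $\varphi''(x)>0$ for small $x>0$. The corresponding points $(x,\varphi(x))$ are extreme in $C$, hence belong to $S$. So does their limit $a$.

*A region contained in $W$.* For small $x>0$, let
$$\psi(x)=\min\{y\in[0,\varphi(x)]:\ \{x\}\times[y,\varphi(x)]\subset W\}.$$
This function is semi-algebraic by (S1). Fix $T>1$ and apply the hypothesis to the points $b=(x/\lambda,\varphi(x/\lambda))$. For small $x$, it gives $(x,\lambda\varphi(x/\lambda))\in W$ for all $\lambda\in[1,T]$. By the intermediate value theorem, $\psi(x)\le T\varphi(x/T)$. Hence
$$\limsup_{x\downarrow0}\psi(x)/x^\alpha\le\kappa_0T^{1-\alpha}.$$
As $T$ is arbitrary, $\psi(x)=o(x^\alpha)$. By (S3), there is $\beta>\alpha$ with $\psi(x)\le x^\beta$ for small $x$. Consequently,
$$W\text{ contains every point near $a$ with } x\ge0\text{ and }y\ge x^\beta. \tag{5}$$

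*The barycenters lie in this region.* Let $f=x^+$. There is $\kappa_1>0$ such that $y\ge\kappa_1f^\alpha$ on $C$. This is trivial where $x\le0$, and near $a$ it follows from $y\ge\varphi(x)$. Elsewhere it follows by compactness: by convexity, $a$ is the only point of $C\cap\{x\ge0\}$ where $y=0$.

Choose $\gamma\in(\alpha,\beta)$. By (3) and lemma 5, for $F$ large, every $(\bar x,\bar y)\in B_K(F)$ with $\bar x\ge0$ satisfies
$$\bar y\ge\kappa_1L(f^\alpha)\ge\kappa_1\kappa L(f)^\gamma\ge\kappa_1\kappa\,\bar x^\gamma .$$
The last term is at least $\bar x^\beta$ when $\bar x$ is small. We conclude by (5). ∎

**Theorem 7.** *Let $(E_k)_{k\ge1}$ be a sequence of subsets of $\mathbb R^2$. There is a bimatrix game $G$ with $CEP_k(G)=E_k$ for every $k$ if and only if (A), (B) and (C) hold.*

**Proof.** Necessity is proposition 1. Assume the three conditions. Let $K\ge2$ be such that $E_k=E_K$ for all $k\ge K$, and put $P=E_K$.

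By (B), the compact set $P$ is convex. Suppose that it has infinitely many extreme points. Some sequence $b_m$ of them then converges to a point $a\in P$, with $b_m\ne a$. By (C), $2b_m-a\in P$ for large $m$, so $b_m$ is not extreme, a contradiction. Thus $P$ is a polytope.

For each rectangle $[a,b]\times[c,d]$ composing $E_1$, take the game
$$\begin{pmatrix}a,c&b,c\\ a,d&b,d\end{pmatrix}$$
used by Lehrer, Solan and Viossat. With one class per player and no restriction on beliefs, it is a compatible block. Its product distributions yield the whole rectangle.

Next, let $2\le k\le K$ and let $S$ be a connected component of $E_k$. By a theorem of Fenchel (1929), every point of the convex hull of a compact connected planar set lies on a segment with endpoints in that set. So (B) gives $\operatorname{Conv}(S)\subset E_{2k}$. By (C), lemma 6 applies with $W=E_{2k}$. Together with lemma 4, it yields a family $F$ on $S$ such that
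$$B_1(F)\subset S,\qquad B_K(F)\subset E_{2k},\qquad B_r(F)\subset P\ \text{ for all } r.$$
Take the block of lemma 3, and consider an admissible distribution of rank $r$. Then $r\ge k$, and there are three cases.

- If $r<2k$, its payoff lies in $B_1(F)\subset E_k\subset E_r$.
- If $2k\le r\le K$, its payoff lies in $B_K(F)\subset E_{2k}\subset E_r$.
- If $r>K$, its payoff lies in $P=E_r$.

So the block is compatible.

Apply lemma 2 to these finitely many blocks. The resulting game satisfies $CEP_k(\Gamma)\subset E_k$ for all $k$. The reverse inclusion holds for $k=1$ by the choice of the first blocks, and for $2\le k\le K$ by lemma 3(i). For $k>K$ it follows from the case $k=K$. ∎

For $U\subset\mathbb R^2$, let $U^{(k)}$ denote the set of convex combinations of $k$ points of $U$.

**Corollary 8.** *Let $k\ge2$. There is a bimatrix game with $NEP(G)=U$, $CEP_k(G)=S$ and $CEP(G)=P$ if and only if $U$ is a nonempty finite union of rectangles, $S$ is compact and semi-algebraic, $P$ is a polytope, and $U^{(k)}\subset S\subset P$. In particular, every nonempty compact semi-algebraic subset of $\mathbb R^2$ equals $CEP_k(G)$ for some bimatrix game $G$.*

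**Proof.** Necessity follows from proposition 1. Conversely, let $E_j=U^{(j)}$ for $j<k$, let $E_k=S$, and let $E_j=P$ for $j>k$. Conditions (A) and (B) are immediate. The sets $U^{(j)}$ and $P$ are finite unions of polytopes. Near any of its points $a$, such a set coincides with a cone with apex $a$. This gives (C), including at rank $k$, since $S\subset P=E_{2k}$. For the last assertion, let $U$ be a single point of $S$. ∎

**Corollary 9.** *(i) In any bimatrix game, only finitely many points of $CEP_k(G)$ are extreme in $\operatorname{Conv}(CEP_{2k}(G))$. Hence, if $\operatorname{Conv}(CEP_k(G))$ is not a polytope, it does not contain $CEP_{2k}(G)$.*

*(ii) For every $k\ge2$ and every nonempty compact convex semi-algebraic set $D\subset\mathbb R^2$, there is a bimatrix game with $CEP_k(G)=\dots=CEP_{2k-1}(G)=D$.*

**Proof.** If there were infinitely many points as in (i), they would accumulate at some $a\in CEP_k(G)$. One of them, $b\ne a$, would satisfy $2b-a\in CEP_{2k}(G)$ by (C), and would not be extreme.

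For (ii), choose $a\in D$ and a polytope $P\supset D$. Apply theorem 7 with $E_j=\{a\}$ for $j<k$, $E_j=D$ for $k\le j<2k$, and $E_j=P$ for $j\ge2k$. ∎

Condition (C) also restricts how the sets may touch. For example, two discs $D\subset D'$ of positive radius are $CEP_2(G)$ and $CEP_4(G)$ for some bimatrix game if and only if their boundaries are disjoint. In that case the sequence $\{a\},D,D,D',P,P,\dots$ satisfies the three conditions, for any $a\in D$ and any polytope $P\supset D'$. If instead the boundaries meet at $a$, a large dilation of $\partial D$ with center $a$ meets $D'$ only at $a$, and (C) fails.

Theorem 7 settles the two-player case. Its proof uses the geometry of the plane, through lemma 6 and Fenchel's theorem, and we do not know the exact characterization for more players. Partial results are given in the next section and in the appendix.

## 3 Genericity

The games constructed above contain many ties, so one may ask which sequences can be approached by open sets of games. Condition (B) is preserved under Hausdorff limits of compact sets. We show that it is the only restriction that remains. For $n$ players, the rank of a distribution is the least number of product distributions of which it is a mixture.

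**Proposition 10.** *Let $n\ge2$. Let $(E_k)$ be a sequence of nonempty subsets of $\mathbb R^n$, with bounded union, that satisfies (B). For every $\varepsilon>0$, there is a nonempty open set of $n$-player games $G$ such that, for all $k$, the Hausdorff distance between $CEP_k(G)$ and $E_k$ is at most $\varepsilon$.*

**Proof.** Let $n=2$; the general case is in the appendix. The sequence is nondecreasing and bounded. So there are an integer $K$ and finite sets $U_k\subset E_k$, $k\le K$, such that for every $k$, each point of $E_k$ is within $\varepsilon/2$ of $U_{\min(k,K)}$.

For $k\le K$ and $z\in U_k$, consider the distribution
$$\mu_{ij}=\frac{1+\mathbf 1_{i=j}}{k^2+k},\qquad 1\le i,j\le k,$$
in the game where player $l$ receives $z_l+\mathbf 1_{i=j}-2/(k+1)$. Its payoff is $z$. Its rank is $k$, because the matrix is invertible. Make each strategy a class, whose polytope is reduced to the corresponding normalized row or column of $\mu$. This defines a block.

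An admissible distribution $\nu$ satisfies $\nu_{ij}=r_i\mu_{ij}=c_j\mu_{ij}$ for some numbers $r_i,c_j$. These numbers are then all equal, so $\nu=\mu$. The block is therefore compatible with $(E_k)$.

Let $\Gamma_0$ be obtained from these blocks by lemma 2. For $\theta>0$, let $\Gamma_\theta$ be the game in which a player loses an additional $\theta$ whenever he uses a test strategy. In $\Gamma_\theta$, under each of the distributions $\mu$, every deviation from a recommended strategy is strictly unprofitable. So in every game $G$ near $\Gamma_\theta$, these distributions are still correlated equilibria, and their payoffs move by less than $\varepsilon/2$. Each point of $E_k$ is then within $\varepsilon$ of $CEP_k(G)$.

Conversely, the distributions of rank at most $k$ form a compact set, so $G\mapsto CEP_k(G)$ is upper semi-continuous. For games of the size of $\Gamma_0$, only finitely many of these correspondences are distinct. Hence, for $G$ in some neighborhood of $\Gamma_0$ and for all $k$, each point of $CEP_k(G)$ is within $\varepsilon$ of $CEP_k(\Gamma_0)\subset E_k$. For small $\theta$, this neighborhood contains a ball centered at $\Gamma_\theta$, which completes the proof. ∎

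The last two paragraphs follow the perturbation argument of Lehrer, Solan and Viossat.

## Appendix: the $n$-player case

Give players $3,\dots,n$ a single strategy each. Distributions remain matrices, and ranks and incentive constraints are unchanged. Lemma 2 then holds with payoffs in $\mathbb R^n$: the additional players receive their block payoffs inside the blocks, their coordinates of $z_0$ when two tests meet, and $0$ elsewhere.

**Proof of proposition 10 for $n$ players.** In the block attached to $z$, give each player $l\ge3$ the constant payoff $z_l$. The rest of the proof is unchanged. ∎

The universality of each rank $k\geq2$ also extends.

**Proposition 11.** *Let $n,k\ge2$. For every nonempty compact semi-algebraic set $S\subset\mathbb R^n$ and every polytope $P\supset S$, there is an $n$-player game with $CEP_k(G)=S$ and $CEP_{k+1}(G)=CEP(G)=P$.*

**Proof.** Require the span of a family to contain all $n$ coordinates. The proof of lemma 4 is valid in any dimension. So is that of lemma 3, if each additional player is given provisional payoff $0$ and a correction depending on the column, as for player 1.

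Fix $z_0\in S$. Let $E_j=\{z_0\}$ for $j<k$, let $E_k=S$, and let $E_j=P$ for $j>k$. This sequence satisfies (B). By lemma 4, the block of lemma 3 is compatible with it for $F$ large. For each vertex of $P$, add the block of section 3 with rank $k+1$ and with this vertex as payoff. Lemma 2 gives the required game. ∎

## References

Anagnostides, I., A. Kalavasis and T. Sandholm (2024), "Computational lower bounds for regret minimization in normal-form games", arXiv:2411.01721.

Aumann, R. (1974), "Subjectivity and correlation in randomized strategies", *Journal of Mathematical Economics* **1**, 67–96.

Bochnak, J., M. Coste and M.-F. Roy (1998), *Real Algebraic Geometry*, Springer.

Fenchel, W. (1929), "Über Krümmung und Windung geschlossener Raumkurven", *Mathematische Annalen* **101**, 238–252.

Foster, D. J., N. Golowich and S. M. Kakade (2023), "Hardness of independent learning and sparse equilibrium computation in Markov games", arXiv:2303.12287.

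Lasserre, J. B. (2001), "Global optimization with polynomials and the problem of moments", *SIAM Journal on Optimization* **11**, 796–817.

Lehrer, E., E. Solan and Y. Viossat (2011), "Equilibrium payoffs of finite games", *Journal of Mathematical Economics* **47**, 48–53. Earlier version: arXiv:0902.2770.

Levy, Y. J. (2016), "Projections and functions of Nash equilibria", *International Journal of Game Theory* **45**, 435–459.

Rudov, K., F. Sandomirskiy and L. Yariv (2026), "Extreme equilibria: the benefits of correlation", arXiv:2604.27258.

Vigeral, G., "A characterization of sets of equilibrium payoffs of finite games with at least 3 players", preprint, CEREMADE, Université Paris-Dauphine.

Vigeral, G. and Y. Viossat (2016), "Semi-algebraic sets and equilibria of binary games", *Operations Research Letters* **44**, 19–24.

Zhang, S. (2012), "Quantum strategic game theory", *Proceedings of ITCS 2012*; arXiv:1012.5141.
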